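# The Length of Nodal Lines of Planar Gaussian Fields Driven by the Laplacian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A Dirichlet condition along a curve makes that curve one of the nodal lines of a random field. We ask whether it can be told apart from the others. For the planar Gaussian field $(-\Delta+a^2)\phi=\eta$, we prove that the $h$-neighborhood of a compact nodal line in the interior of the domain has area asymptotic, in probability, to a positive and finite random multiple of $h\sqrt{\log(1/h)}/\log\log(1/h)$. Almost surely, none of these lines has finite length. A rectifiable Dirichlet curve is therefore determined by the zero set of one sample. At resolution $h$, one can search near the zero set for short interior curves with a fixed small minimal diameter. This is consistent if the permitted length tends to infinity more slowly than $\sqrt{\log(1/h)}/\log\log(1/h)$, and inconsistent if it grows faster.

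## 1 Introduction

Two questions lie behind this paper. The first comes from image analysis. Pinheiro [11] models an image with an edge $c$ by a Gaussian field that solves $(-\Delta+a^2)\phi=\eta$ off $c$ and vanishes on $c$, where $\eta$ is white noise. He names two ingredients of boundary detection, contrast and regularity, and studies the first. In this model, however, $c$ is a nodal line, and the field has many others. Can regularity alone single it out?

The second question is geometric: how long is a nodal line that nobody imposed? The field, introduced by Whittle [16], is Hölder continuous of every order below one but is not differentiable. Its nodal lines have dimension one, so dimension does not distinguish them from $c$.

For the whole zero set of a rough Gaussian field, the approximation of local time by normalized lengths is classical [1]. Individual lines are harder, because belonging to one is not a local property. Kondev and Henley [7] predicted dimension $(3-H)/2$ for the contour lines of a surface with roughness exponent $H\in[0,1]$. At $H=0$, the contour lines of the Gaussian free field are SLE$_4$ curves [12], which have a Minkowski content [8]. Our field is the other endpoint, $H=1$.

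For Brownian fields, Kendall [6] showed that the contour through a typical point is trivial. Dalang and Mountford [4] showed that arcs in level sets of the Brownian sheet are nowhere differentiable. For large nodal lines of smooth fields, power bounds on length are given in [15]. We know of no earlier determination of the length of a contour line at $H=1$.

Our first main result is Theorem 5.2. Put
$$\Psi(h)=\frac{\sqrt{2\log(1/h)}}{\log\log(1/h)}.$$
For any random nodal line, the area of its $h$-neighborhood divided by $h\Psi(h)$ converges in probability to a positive and finite limit. For the whole zero set the correct order is $h\sqrt{\log(1/h)}$. Thus lines of macroscopic size account for only about a fraction $1/\log\log(1/h)$ of the pixels that contain a zero. Our second main result, Theorem 6.1, shows that $\Psi$ is also the threshold for detecting $c$ by its length.

Two ideas are borrowed. Reading slopes at successive scales as a martingale is standard for Bloch and Zygmund functions [9]. The construction in Section 4, with a barrier and a harmonic weight, is modeled on critical Gaussian multiplicative chaos [5].

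**Notation**

- $B(x,r)$ - closed disc
- $|F|$ - area of $F$
- $F^h$ - points within distance $h$ of $F$
- $v^\perp$ - the vector $v$ rotated by a right angle
- $N=\lfloor\log_2(1/h)\rfloor$ and $\kappa_h=1/(h\Psi(h))$, so that $h\kappa_h\asymp(\log N)/\sqrt N$
- $C,c_0$ - positive constants that may change from line to line

The argument has three steps. In Step 1, the gradient at resolution $2^{-t}$ is represented as a planar Brownian motion in $t$. Each return near the origin gives a chance of cutting the point off from all large nodal lines, and the probability of escaping this up to time $N$ is of order $1/\log N$. Step 2 constructs a measure on the points that escape. Step 3 shows that every nodal line is forced to pass through many of them.

Section 2 sets up the model, and Sections 3, 4 and 5 carry out the three steps. Section 6 treats detection and Section 7 lists open questions. Proofs are in Appendix A, and the results we quote are in Appendix B.

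## 2 The Basic Framework

**Definition 2.1** *Let $\Omega\subset\mathbb R^2$ be open, $a\ge0$ and $\mathcal L=-\Delta+a^2$. A Whittle field on $\Omega$ is a centered Gaussian process $\phi$ with continuous paths whose covariance satisfies $\mathcal L_x^2\,\mathbb E[\phi(x)\phi(y)]=\delta_{x-y}$ in $\Omega$.*

Note: No boundary condition is specified. The definition includes the free and Dirichlet fields of [11]. For $a=0$ it includes the scaling limit of the planar membrane model [3].

**Definition 2.2** *A continuum is a compact connected set with more than one point. A nodal line is a continuum contained in $Z=\{x\in\Omega:\phi(x)=0\}$.*

Fix a radial $\theta\in C_0^\infty(\mathbb R^2)$ supported in $B(0,1/20)$. Normalize it by $\int_0^\infty v^3|\hat\theta(v)|^2dv=1$, where $\hat\theta(|k|)=\int e^{-ik\cdot x}\theta(x)dx$.

**Definition 2.3** *Let $W$ be white noise on $\mathbb R^2\times[0,\infty)$ and $g$ an independent $N(0,1)$ variable. Set*
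$$X_t(x)=g+\sqrt{\log2}\int_0^t\!\!\int\theta(2^s(x-y))\,W(dy,ds),\qquad S_t(x)=\nabla X_t(x).$$
*The layered field is $X=X_\infty$. Write $T_j=X-X_j$ and $\psi_j=X_{j+1}-X_j$. Let $\mathcal F_t$ be generated by $g$ and the noise up to time $t$.*

We use continuous versions. For fixed $x$, $S_t(x)$ is a planar Brownian motion with variance $\sigma^2=(\log2)/4\pi$ per coordinate and unit time. It is independent of $(X_t(x))_t$, since $\int\theta\nabla\theta=0$. The field $T_j$ has the law of $2^{-j}T_0(2^j\cdot)$. We write $p_j$ for the density of $T_j(x)$, so that $p_j\le C2^j$.

**Lemma 2.1** *If $\phi$ is a Whittle field on $\Omega$ and $K\subset\Omega$ is compact, the laws of $\phi|_K$ and $X|_K$ are equivalent.*

In Sections 3 and 4, $Z$ denotes the zero set of $X$.

## 3 The Gradient across Resolutions

Fix a point $x$, often omitted from the notation. For integers $j\ge0$, let $A_j=\{y:2^{-j-1}\le|y-x|\le2^{-j}\}$. Let $\Gamma_j^-$ and $\Gamma_j^+$ be the circles about $x$ of radii $0.7\cdot2^{-j}$ and $0.8\cdot2^{-j}$. Define
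$$\chi_j=2^{-j}\sup_{B(x,2^{-j-1})}\|\nabla^2\psi_j\|,\qquad \beta_j=2^j\Big(\min_{\Gamma_j^+}T_j-\max_{\Gamma_j^-}T_j\Big),$$
$$\zeta_j=1+\chi_j+\sup_{0\le t\le1}|S_{j+t}-S_j|+2^j|\psi_j(x)|+2^j\sup_{A_j}|T_j|.$$
Put $H_0=0$ and $H_{j+1}=(H_j+\chi_j)/2$. Then $\|\nabla^2X_j\|\le2^jH_j$ on $B(x,2^{-j})$, so on that disc
$$|S_j(y)-S_j(x)|\le H_j,\qquad |X_j(y)-X_j(x)-S_j(x)\cdot(y-x)|\le2^{-j-1}H_j.\tag{1}$$
Finally, let $\omega_j=((S_{j+t}-S_j)_{0\le t\le1},\chi_j,\beta_j)$.

**Lemma 3.1** *The pair $(\omega_j,\zeta_j)$ has a law not depending on $j$, and is independent of $(\omega_i)_{i\ne j}$. The family $(\omega_j,\zeta_j)_{j<n}$ is independent of $(\omega_i)_{i\ge n}$. The variable $\zeta_0$ has a Gaussian tail, and $\beta_0$ is unbounded above.*

**Definition 3.1** *The index $j$ is a trap if $|S_j|\le1$, $H_j\le K_0$ and $\beta_j>K_0+2$, where $K_0$ is chosen in Lemma 3.2. For $\alpha\ge100$, it is $\alpha$-bad if $|S_j|<\alpha(H_j+\zeta_j)$. Bad means $100$-bad. Put*
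$$V_{m,n}=\{\text{no }j\in[m,n)\text{ is a trap}\},\qquad U_{m,n}=\{|S_t|>1\text{ for all }t\in[m,n]\}.$$

Note: At a trap, (1) gives $\min_{\Gamma_j^+}X>\max_{\Gamma_j^-}X$, so $Z$ cannot meet both circles. Hence $V_{m,N}$ holds at every point within distance $h$ of a nodal line of diameter at least $2^{1-m}$.

The pair $(S_j,H_j)$ is a Markov chain driven by the $\omega_j$, and we may start it at any $(z,b)$ with $b\ge0$. Write $Y_j=|S_j|+H_j$.

**Lemma 3.2** *For a suitable $K_0$, every starting point $(z,b)$, and integers $\rho\ge1$, $l\ge m$, $n\ge2$:*

(i) $\sum_{i\ge l}\mathbb P(V_{m,i},\,Y_i\le\rho)\le C\rho^4\,\mathbb P(V_{m,l})$;

(ii) $\mathbb P(V_{m,n})\le C_m(1+|z|+b)^4/\log n$;

(iii) $\mathbb E[|S_n|;V_{m,n}]\le C_m(1+|z|+b)^4\sqrt n/\log n$.

Points that avoid all traps rarely have late bad indices.

**Lemma 3.3** *Let $H_0=0$, and let $S_0$ be Gaussian (possibly constant) and independent of the noise. Put*
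$$e(m,n)=\limsup_{N\to\infty}\frac{\log N}{\sqrt N}\,\mathbb E\big[|S_N|;\ V_{m,N},\ \text{some }j\in[n,N]\text{ is }\alpha\text{-bad}\big].$$
*Then $e(m,n)\to0$ as $n\to\infty$. Moreover $e(0,0)\le C_\alpha$, whatever the mean and covariance of $S_0$.*

## 4 A Measure on the Nodal Lines

The error of linear approximation at the last scale is controlled by
$$R_h(x)=|T_N(x)|+\sup_{y\in B(x,2^{7-N})}|X(y)-X(x)-S_N(x)\cdot(y-x)|.$$

**Definition 4.1** *Define the random sets*
$$\begin{aligned}
\mathcal W_h&=\{x:|X(x)|\le h|S_N(x)|\},\\
\mathcal E_h&=\{x:\big||X(x)|-h|S_N(x)|\big|\le R_h(x)\},\\
\mathcal V_{m,h}&=\{x\in\mathcal W_h:V_{m,N}\text{ holds}\},\\
\mathcal U_{m,h}&=\{x\in\mathcal W_h:U_{m,N}\text{ holds}\},\\
\mathcal R_{m,h}&=\{x\in\mathcal W_h\setminus\mathcal E_h:\text{no }j\in[m,N]\text{ is bad}\},\\
\mathcal R_m&=\{x\in Z:\text{no }j\ge m\text{ is bad}\}.
\end{aligned}$$

The definitions and the intermediate value theorem give
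$$\mathcal R_{m,h}\subset\mathcal U_{m,h}\subset\mathcal V_{m,h},\qquad \mathcal W_h\setminus\mathcal E_h\subset Z^h\subset\mathcal W_h\cup\mathcal E_h.\tag{2}$$
By the note after Definition 3.1, every nodal line $\gamma$ of diameter at least $2^{1-m}$ satisfies
$$\gamma^h\subset\mathcal V_{m,h}\cup\mathcal E_h.\tag{3}$$

**Lemma 4.1** *Let $D$ be bounded and open. Then $\mathbb E|D\cap\mathcal E_h|=O(h)$, and $\kappa_h\mathbb E|D\cap\mathcal V_{m,h}|$ is bounded for each $m$. The errors*
$$\varepsilon_{m,l}(h)=\kappa_h\big|D\cap(\mathcal V_{m,h}\cup\mathcal E_h)\setminus\mathcal R_{l,h}\big|$$
*satisfy $\lim_{l\to\infty}\limsup_{h\to0}\mathbb E\,\varepsilon_{m,l}(h)=0$.*

Put $u_{n,h}=\kappa_h1_{\mathcal U_{n,h}}$ and $\lambda_{n,h}=u_{n,h}\,dx$.

**Lemma 4.2** *Let $k\ge n\ge1$. Let $v$ be a random function with $|v|\le u_{n,h}$, such that $v(x)$ and $v(y)$ are independent given $\mathcal F_k$ whenever $|x-y|>3\cdot2^{-k}$. Then, for bounded Borel $F$,*
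$$\mathbb E\operatorname{Var}\Big(\int_Fv\,\Big|\,\mathcal F_k\Big)\le C|F|k^42^{-k}.$$

**Theorem 4.1** *As $h\to0$, $\lambda_{n,h}$ converges vaguely in probability to a random Radon measure $\lambda_n$ without atoms. For continuous $f$ of compact support,*
$$\int f\,d\lambda_n=\lim_{k\to\infty}\int f\,1_{U_{n,k}}\log|S_k|\;p_k(X_k)\,dx\qquad\text{in }L^2.$$
*The measures $\lambda_n$ increase with $n$ to a measure $\nu$.*

## 5 The Length of Nodal Lines

Near a point without bad indices, the zero set has two separate sides.

**Lemma 5.1** *Suppose that $x\in\mathcal R_{m,h}$ and $z\in Z^h\cap A_j(x)$ with $m<j\le N-8$, or that $x\in\mathcal R_m$ and $z\in Z\cap A_j(x)$ with $j>m$. Then $z-x$ is within $10^\circ$ of $S_j^\perp(x)$ or of $-S_j^\perp(x)$. We say accordingly that $z$ is to the right or to the left of $x$. Moreover:*

(i) *If $x\in\mathcal R_{m,h}$ and a continuum $\gamma\subset Z^h\cap B(x,2^{-m-1})$ has points on both sides of $x$, then $x\in\gamma^{256h}$. If also $\gamma\subset Z$, then $x\in\gamma^h$.*

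(ii) *If $\gamma$ is a nodal line, all but countably many $x\in\gamma\cap\mathcal R_m$ have an open neighborhood $O$ with $O\cap\mathcal R_{m,h}\subset\gamma^h$ for all small $h$.*

We now return to a general Whittle field $\phi$ on $\Omega$. The first theorem is uniform over all lines.

**Theorem 5.1** *Let $K\subset\Omega$ be compact and $\delta,\epsilon>0$. There is $M<\infty$ such that, for each sufficiently small $h$, the following hold with probability at least $1-\epsilon$.*

(i) *The union $F$ of all nodal lines in $K$ of diameter at least $\delta$ satisfies $|F^h|\le Mh\Psi(h)$.*

(ii) *Every continuum $\gamma\subset K\cap Z^h$ of diameter at least $\delta$ satisfies $|\gamma^h|\ge h\Psi(h)/M$.*

**Corollary 5.1** *Almost surely, every nodal line has infinite one-dimensional Hausdorff measure.*

**Theorem 5.2** (i) *Let $\gamma$ be a random compact set which, whenever it is nonempty, is a nodal line of $\phi$. Then*
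$$\frac{|\gamma^h|}{h\Psi(h)}$$
*converges in probability as $h\to0$. Almost surely on $\{\gamma\ne\emptyset\}$, the limit is positive and finite. For the layered field it equals $\nu(\gamma)$.*

(ii) *For compact $K\subset\Omega$, the following limits exist in probability and are equal:*
$$\lim_{h\to0}\frac{|Z^h\cap K|}{h\sqrt{\tfrac12\log(1/h)}}=\lim_{\epsilon\to0}\frac{|\{x\in K:|\phi(x)|\le\epsilon\}|}{2\epsilon}.$$

Note: The right side of (ii) is the local time of $\phi$ in $K$. This part is in the spirit of [1] and is included for comparison.

## 6 Boundary Detection from the Zero Set

Let $\Lambda$ be bounded and open. Let $c\subset\Lambda$ be a union of finitely many nonconstant rectifiable curves, which may be open or closed and may cross. Let $\phi$ be a Whittle field on $\Lambda\setminus c$, extended by zero on $c$. Its zero set is $Z_c=Z\cup c$.

Fix $\delta>0$ so small that each of these curves has diameter at least $\delta$. Require also that $c$, and some closed square of side $\delta$ disjoint from $c$, lie at distance greater than $\delta$ from $\mathbb R^2\setminus\Lambda$.

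**Definition 6.1** *Given $\ell_h>0$, let $\hat c_h$ be the union of all curves in $Z_c^h$ that have length at most $\ell_h$, diameter at least $\delta$, and distance at least $\delta$ from $\mathbb R^2\setminus\Lambda$.*

**Theorem 6.1** (i) *Almost surely, $c$ is the union of the nonconstant rectifiable curves contained in $Z_c$.*

(ii) *If $\ell_h\to\infty$ and $\ell_h/\Psi(h)\to0$, then $\hat c_h\to c$ in probability, in the Hausdorff distance.*

(iii) *If $\ell_h/\Psi(h)\to\infty$, this convergence fails.*

## 7 Future Research: Lattice Fields and Exceptional Levels

Our observation at resolution $h$ is a neighborhood of the zero set of the continuum field. We expect the same length for interfaces of the finite-difference fields of [3] and [11], but have not proved it. We also leave open whether Theorem 5.2 holds almost surely, and whether some random level contains a rectifiable arc.

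## Appendix A: Proofs

**Proof of Lemma 2.1**

Shrinking $\Omega$, assume it is bounded. For $f\in C_0^\infty(\Omega)$ put $\Phi_f=\int\phi\,\mathcal L^2f$. Then $\mathbb E[\phi(x)\Phi_f]=f(x)$ and $\mathbb E\Phi_f^2=\|\mathcal Lf\|_2^2$.

Let $\phi^0(x)$ be the projection of $\phi(x)$ on the closed span of the $\Phi_f$. This field has Cameron–Martin space $H_0^2(\Omega)$ with norm $\|\mathcal Lf\|_2$. It has a continuous version, and its law depends only on $\Omega$ and $a$. The difference $\phi-\phi^0$ is independent of $\phi^0$ and is annihilated by $\mathcal L^2$. It is therefore smooth, and agrees on $K$ with an element of $C_0^\infty(\Omega)$. By the Cameron–Martin theorem, $\phi|_K$ and $\phi^0|_K$ have equivalent laws.

Changing $a$ gives an equivalent norm, whose square differs by a combination of $\|\nabla f\|_2^2$ and $\|f\|_2^2$. On $H_0^2(\Omega)$ this form has $j$-th eigenvalue $O(1/j)$, so it is Hilbert–Schmidt. By the Feldman–Hájek theorem we may thus take $\phi$ to be the stationary field with spectral density $(1+|k|^2)^{-2}$.

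The spectral density of $X-g$ is $|k|^{-4}\int_0^{|k|}v^3|\hat\theta(v)|^2dv$. The ratio of the two densities is $1+O(|k|^{-2})$, so (B1) applies. Adding $g$ preserves equivalence on $K$, again by Cameron–Martin. □

**Proof of Lemma 3.1**

The common law follows from scaling, and the tail bound from Fernique's theorem.

The pair $(\omega_j,\zeta_j)$ uses the noise at times $s\ge j$ and within distance $1.05\cdot2^{-j}$ of $x$. At times $s\ge j+1$ it uses only distances at least $0.45\cdot2^{-j}$. For $\omega_j$ alone, these two radii can be replaced by $0.85\cdot2^{-j}$ and $0.65\cdot2^{-j}$. Each independence assertion therefore concerns disjoint regions of noise.

Let $\bar T$ be the average of $T_0$ on $\Gamma_0^+$, a nondegenerate Gaussian variable. By rotation invariance it is uncorrelated with $T_0-\bar T$ on $\Gamma_0^+$. By the support of $\theta$, it is uncorrelated with $T_0$ on $\Gamma_0^-$. So $\beta_0$ is $\bar T$ plus an independent variable. □

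**Proof of Lemma 3.2**

(i) Write $\xi_i=S_{i+1}-S_i$. Suppose $|z|+b\le\rho$ and let $n=\rho^2$. Then $\mathbb P(|S_n|\le1)\ge c_0/n$.

Gaussian regression gives $\mathbb E[\chi_i\mid(\xi_j)_j]\le C(1+|\xi_i|)$ and, for $i<n$, $\mathbb E[|\xi_i|\mid S_n]\le C+|S_n-z|/n$. Since $2^{-n}b\le1$, it follows that $\mathbb E[H_n\mid S_n]\le C_1$ on $\{|S_n|\le1\}$. Take $K_0=2C_1$. By Markov's inequality and Lemma 3.1, the index $\rho^2$ is a trap with probability at least $c_0\rho^{-2}$.

Now start anywhere, and let $\tau$ be the first trap from $m$ on. For $i\ge m$, the Markov property gives
$$c_0\rho^{-2}\,\mathbb P(V_{m,i},Y_i\le\rho)\le\mathbb P(i\le\tau\le i+\rho^2).$$
Summing over $i\ge l$ proves (i).

(ii) We first assign a *parent* to each $\alpha$-bad index $j$. It is an index $i\le j$ that maximizes $(4/3)^i\zeta_i$. Thus $\zeta_l\le(3/4)^{l-i}\zeta_i$ for all $l\le j$. Summing geometric series gives $H_i,H_j\le b+2\zeta_i$ and $|S_j-S_i|\le4\zeta_i$. Hence
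$$Y_i\le4\alpha(b+\zeta_i),\qquad 1\le\zeta_j\le(3/4)^{j-i}\zeta_i.\tag{4}$$

By the Markov property at time $m$, it suffices to treat $m=0$. The function $f=\log^+|\cdot|$ is 1-Lipschitz, and harmonic outside the unit disc. Since $\xi_j$ is isotropic, the event $\{|\xi_j|<|S_j|-1\}$ contributes zero to the conditional mean of $f(S_{j+1})-f(S_j)$. On its complement, $j$ is bad and the increment is at most $\zeta_j$.

Stop the walk at $\tau+1$ and group the bad indices by parent. By (4), Lemma 3.1 and (i),
$$\mathbb E[f(S_n);V_{0,n}]\le f(z)+4\sum_i\mathbb E\big[\zeta_i;\,V_{0,i},\,Y_i\le400(b+\zeta_i)\big]\le f(z)+C(1+b)^4.$$
Since $\mathbb P(|S_n|\le n^{1/4})\le Cn^{-1/2}$, (ii) follows.

(iii) With $n'=\lfloor\sqrt n\rfloor$, independence bounds the left side by $\mathbb E|S_{n'}|+C\sqrt n\,\mathbb P(V_{m,n'})$. Apply (ii). □

**Proof of Lemma 3.3**

By (4), an $\alpha$-bad index in $[n,N]$ implies, for some $i\le N$, the event
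$$\mathcal C_i=\{Y_i\le4\alpha\zeta_i,\ \zeta_i\ge(4/3)^{n-i}\}.$$
Let $\pi_\rho=\mathbb P(\lceil4\alpha\zeta_0\rceil=\rho)$. If $\mathcal C_i$ holds and $\lceil4\alpha\zeta_i\rceil=\rho$, then $Y_{i+1}\le2\rho$. Lemmas 3.1 and 3.2(ii) give, for $i\le J$,
$$\mathbb P(V_{m,J}\cap\mathcal C_i)\le\frac{C_m\,q_i}{\log(J-i+2)},\qquad q_i=\sum_{\rho\ge(4/3)^{n-i}}\pi_\rho\rho^4\,\mathbb P(V_{m,i},Y_i\le\rho).\tag{5}$$
By Lemma 3.2(i), $\sum_iq_i$ is bounded independently of $S_0$. By dominated convergence it tends to zero as $n\to\infty$.

Put $N'=\lfloor\sqrt N\rfloor$. The event $V_{m,N'}\cap\bigcup_{i\le N'/2}\mathcal C_i$ is independent of $S_N-S_{N'}$, and $\mathbb E|S_{N'}|=O(N^{1/4})$. By (5), the indices $i\le N'/2$ contribute at most $C_m\sum_iq_i$ to $e(m,n)$.

For the remaining indices take $J=N$. By Lemma 3.2, $\sum_{i>N'/2}q_i=O(1/\log N)$. For $i>N/2$ we also have
$$\mathbb P(V_{m,i},Y_i\le\rho)\le\mathbb P(V_{m,\lfloor N/4\rfloor})\,C\rho^2/N,$$
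so $q_i=O(1/(N\log N))$. Use the first bound for $i\le N/2$ and the second for $i>N/2$. The sum of (5) over $N'/2<i\le N$ is then $O(\log^{-2}N)$. By Hölder's inequality, these events contribute $O(\sqrt N\log^{-3/2}N)$ to the expectation, which is negligible. □

**Proof of Lemma 4.1**

Taylor's formula and scaling give $\mathbb ER_h\le Ch$. Condition on $W$ and integrate over $g$, whose density is at most one. The conditional probabilities of $x\in\mathcal E_h$ and $x\in\mathcal W_h$ are at most $4R_h$ and $2h|S_N|$. Traps and bad indices do not depend on $g$. Now apply Lemmas 3.2(iii) and 3.3, noting that $h\kappa_h\to0$. □

**Proof of Lemma 4.2**

For $l\ge n$ put
$$\Theta_l(x)=2h\kappa_h\,\mathbb E\big[|S_N(x)|1_{U_{l,N}(x)}\mid\mathcal F_l\big],$$
where $U_{l,N}$ is the sure event if $l>N$. For $l\le N/2$, Lemma 3.2(iii) with $b=0$ gives $\Theta_l\le C(1+|S_l|)^4$. For $l>N/2$, trivially $\mathbb E\Theta_l^2\le C\log^2N$. In both cases $\mathbb E\Theta_l^2\le Cl^4$.

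Write $u=u_{n,h}$. Integrating over $T_l(x)$ gives $\mathbb E[u(x)\mid\mathcal F_l]\le C2^l\Theta_l(x)$. If $|x-y|\ge2^{-l}$, then $u(x)$ and $u(y)$ are independent given $\mathcal F_l$. Hence
$$\mathbb E[u(x)u(y)]\le C2^l\,\mathbb E[\Theta_l(x)u(y)]\le C2^l\,\mathbb E[\Theta_l(x)\Theta_l(y)]\le C2^ll^4,$$
where the middle step integrates over $g$. Taking the least $l\ge k$ with $2^{-l}\le|x-y|$, we get
$$\int_{B(x,3\cdot2^{-k})}\mathbb E[u(x)u(y)]\,dy\le Ck^42^{-k}.\tag{6}$$
The same bounds hold with $u$ replaced by $\mathbb E[u\mid\mathcal F_k]$ and $l=k$, at any distance. Only pairs within distance $3\cdot2^{-k}$ contribute to the conditional variance, so the lemma follows. □

**Proof of Theorem 4.1**

Start $S$ at $z$ with $|z|>1$, and let $\tau$ be its hitting time of the unit disc. Put $s=t/\log^4t$. By (B2), $\mathbb P(s<\tau\le t)=o(1/\log t)$. Cauchy–Schwarz and independence give
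$$\mathbb E[|S_t-S_s|;s<\tau\le t]\le\big(Ct\,\mathbb P(\tau>s)\,\mathbb P(s<\tau\le t)\big)^{1/2}=o(\sqrt t/\log t).$$
Also $\mathbb E|S_s|=o(\sqrt t/\log t)$. Therefore
$$\mathbb E[|S_t|;\tau>t]\sim\mathbb E|S_t-S_s|\;\mathbb P(\tau>s)\sim\sigma\sqrt{\frac{\pi t}2}\;\frac{2\log|z|}{\log t}.$$
We have $\sigma\sqrt{\pi N/2}\sim\sqrt{\log(1/h)/8}$. Integrating over $T_k(x)$, whose density is Lipschitz, we obtain for fixed $k\ge n$
$$\mathbb E[u_{n,h}(x)\mid\mathcal F_k]\longrightarrow1_{U_{n,k}}\log|S_k|\;p_k(X_k).\tag{7}$$
The convergence is dominated by $C2^k(1+|S_k|)^4$.

By (7) and Lemma 4.2, $\int f\,d\lambda_{n,h}$ is Cauchy in $L^2$, with the stated limit. A countable dense family of functions $f$ gives vague convergence in probability. By (6) and Fatou's lemma, $\lambda_n\otimes\lambda_n$ does not charge the diagonal, so there are no atoms. Monotonicity follows from $\mathcal U_{n,h}\subset\mathcal U_{n+1,h}$. □

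**Proof of Lemma 5.1**

Let $x\in\mathcal R_{m,h}$. Since $x\in\mathcal W_h\setminus\mathcal E_h$,
$$|X_N(x)|\le|X(x)|+R_h<h|S_N|.\tag{8}$$
For $m\le i\le N$ we have $|S_{i+1}-S_i|\le|S_i|/100$, so successive directions differ by less than $0.6^\circ$. For $m\le j\le N-7$ it follows that
$$2^j|X_j(x)|\le\sum_{i=j}^{N-1}2^{j-i}\zeta_i+2^{j-N}|S_N|\le0.03|S_j|.$$
By (1), a zero $z\in A_j$ satisfies $|S_j\cdot(z-x)|\le0.08|S_j||z-x|$. So $z-x$ is within $5^\circ$ of $\pm S_j^\perp$. The same computation, with an infinite sum, applies to $x\in\mathcal R_m$.

For $m<j\le N-8$, a point of $Z^h\cap A_j$ is within $2^{-j-8}$ of a zero in the same or an adjacent annulus. This adds less than $2^\circ$. The two definitions of side agree on the common circle of adjacent annuli. Thus the side is a locally constant function of $z$.

(i) By connectedness, $\gamma$ enters $B(x,2^{7-N})$, and $2^{7-N}<256h$. Suppose now that $\gamma\subset Z$. Inside this disc, define the side by the sign of $S_N^\perp\cdot(z-x)$. This agrees with the earlier definition on the boundary circle. So some $z\in\gamma$ in the disc has $S_N^\perp\cdot(z-x)=0$. Then $|S_N||z-x|\le|X(x)|+R_h$, and (8) gives $|z-x|<h$.

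(ii) If $x,y\in\mathcal R_m$ and $y$ is to the right of $x$, then $x$ is to the left of $y$, by (1). Fix a small $r>0$. It follows that the points $x\in\gamma\cap\mathcal R_m$ for which $\gamma\cap B(x,r)$ has no point to the left of $x$ are $r$-separated. The same holds for the right. Hence $\gamma$ accumulates from both sides at all but countably many $x\in\gamma\cap\mathcal R_m$.

Take such an $x$, and $r<\min(2^{-m-2},\operatorname{diam}\gamma/2)$. Let $\gamma_x$ be the component of $x$ in $\gamma\cap B(x,r)$. Choose points $z_i\in\gamma$ to the left of $x$ with $z_i\to x$. By (B3), their components in $\gamma\cap B(x,r)$ reach the boundary circle.

If one of these components contains $x$, then $\gamma_x$ has a point to the left. Otherwise they all lie to the left, and a Hausdorff limit joins $x$ to a point on the left of the circle. So $\gamma_x$ has a point to the left in either case, and likewise one to the right. By continuity of the $S_j$, these two points are on opposite sides of every $y\in\mathcal R_{m,h}$ near $x$, once $h$ is small. Apply (i) to $\gamma_x$. □

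**Proof of Theorem 5.1**

By Lemma 2.1, applied to a compact neighborhood of $K$, it suffices to treat $X$. Part (i) follows from (3), Lemma 4.1 and Markov's inequality.

For (ii), fix a large $m$, and put $r=2^{-m-1}$ and $k=m+\lceil7\log_2m\rceil$. We let $h\to0$ with $m$ fixed, and consider only squares within distance one of $K$.

*Flat squares.* Let $I$ be a dyadic square of side $r$ with center $x_I$. Put $I^*=B(x_I,2r)$, $s=S_m(x_I)$ and
$$M_I=\max_{m\le j\le k+1}\ \sup_{y\in I^*}\big(H_j(y)+\zeta_j(y)\big).$$
Covering $I^*$ by discs of radius $2^{-j}$ gives $\mathbb P(M_I>t)\le Cm^{15}e^{-c_0t^2}$. On $I^*$, for $m\le j\le k+1$,
$$|S_j-s|\le CM_I\log m,\qquad|T_j|\le2^{-j}M_I.$$
Both $X$ and $X_k$ are within $CrM_I$ of the affine function $X_m(x_I)+s\cdot(y-x_I)$ there.

Call $I$ *flat* if $M_I\le\log m$ and $m^{1/4}\le|s|\le m$. Integrating over $g$, and using $\mathbb P(|s|<m^{1/4})\le Cm^{-1/2}$,
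$$\mathbb P(I\text{ is not flat},\ I^*\cap Z\ne\emptyset)\le Cr\,\mathbb E[|s|+M_I;\ I\text{ is not flat}]\le Crm^{-1/4}.$$
So the expected number of non-flat squares meeting $Z^h$ is at most $C2^mm^{-1/4}$.

*Deficient squares.* Put $G=\{y:|X_k(y)|\le2^{-k},\ |S_k(y)|\ge m^{1/5}\}$. For $j>k$ let $H_j'=H_j-2^{k+1-j}H_{k+1}$, which is the sequence $H$ restarted from zero at time $k+1$. Define
$$v_h=u_{k,h}\,1_G\,1\{|S_j|\ge200(H_j'+\zeta_j)\text{ for }k<j\le N\}.$$
Without the last indicator, (7) shows that the mean of $v_h$ given $\mathcal F_k$ has a limit at least $c_02^k\log m$ on $G$.

To bound the effect of that indicator, integrate over $\psi_k(y)$. This variable has density at most $C2^k$. It is independent of $\mathcal F_k$, $S_{k+1}(y)$ and the later noise taken together. Lemma 3.3, for the restarted chain with $\alpha=200$, then bounds the limiting loss by $C2^k$. For large $m$,
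$$\liminf_{h\to0}\mathbb E[v_h\mid\mathcal F_k]\ge2^k1_G.\tag{9}$$

Call a dyadic square $Q$ of side $r/32$ *deficient* if
$$2^k|G\cap Q|\ge\frac r{1000m}\qquad\text{and}\qquad\int_Qv_h\le\frac r{4000m}.$$
Lemma 4.2 applies to $v_h$. By (9), Fatou's lemma and Chebyshev's inequality, the expected number of deficient squares has upper limit at most $Cm^2r^{-2}k^42^{-k}\le C2^m/m$.

A continuum of diameter at least $\delta$ meets at least $\delta2^m$ squares $I$. For small $h$, the following therefore has probability at least $1-C_\delta m^{-1/4}$: every $\gamma$ as in (ii) meets a flat square $I$ for which $I^*$ contains no deficient square.

*Passing through a flat square.* Take such $\gamma$ and $I$, and a point $x_0\in\gamma\cap I$. By (B3), a continuum $\gamma'\subset\gamma\cap B(x_0,r/2)$ joins $x_0$ to a point $x_1$ at distance $r/2$. Let $x_2$ be their midpoint. The affine function above is $O(r\log m)$ at $x_0$ and $x_1$, and hence at $x_2$.

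Consider the square $\Sigma$ of side $r/16$ centered at $x_2$, with one side parallel to $s$. On each segment crossing $\Sigma$ in the direction $s$, the function $X_k$ passes from below $-2^{-k}$ to above $2^{-k}$, with slope at most $2m$. Thus $2^k|G\cap\Sigma|\ge r/(16m)$. At most 36 squares $Q$ meet $\Sigma$, and all lie in $B(x_2,r/8)\subset I^*$. None is deficient, so one of them has $\int_Qv_h>r/(4000m)$.

Let $y\in Q\setminus\mathcal E_h$ with $v_h(y)>0$. By flatness no $j\in[m,k]$ is bad at $y$. For $k<j\le N$,
$$2^{k+1-j}H_{k+1}\le2^{k+1-j}|S_{k+1}|/200\le|S_j|/200,$$
so $j$ is not bad either. Hence $y\in\mathcal R_{m,h}$.

The vectors $x_0-y$ and $x_1-y$ have lengths in $[r/8,3r/8]$ and make an angle of at least $120^\circ$. So $x_0$ and $x_1$ are on opposite sides of $y$. Since $\gamma'\subset B(y,r)$, Lemma 5.1(i) gives $y\in\gamma^{256h}$. We conclude that
$$\kappa_h|\gamma^{256h}|\ge\frac r{4000m}-\kappa_h|K^1\cap\mathcal E_h|.$$
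The last term tends to zero in probability, and $|\gamma^{256h}|\le C|\gamma^h|$ by (B4). Choosing $m$ with $C_\delta m^{-1/4}<\epsilon/4$ completes the proof. □

**Proof of Corollary 5.1**

By (B4), a continuum of diameter at least $\delta$ and Hausdorff measure at most $\ell$ has $|\gamma^h|\le C\ell h$ for $h\le\delta/2$. Since $\Psi(h)\to\infty$, Theorem 5.1(ii) shows that $K$ almost surely contains no such nodal line. Use countably many $K$, $\delta$ and $\ell$. □

**Proof of Theorem 5.2**

(i) It suffices to work on the event that $\gamma$ has diameter at least $2^{1-m}$ and lies in a fixed open set $D$ with compact closure in $\Omega$. By Lemma 2.1 we may replace $\phi$ by $X$, allowing $\gamma$ to depend on additional randomness. It also suffices to consider sequences $h\to0$ along which $\lambda_{n,h}\to\lambda_n$ almost surely for every $n$.

By (2) and (3), $\kappa_h|\gamma^h|\le\lambda_{l,h}(\gamma^h)+\varepsilon_{m,l}(h)$ for small $h$. Since $\gamma$ is compact,
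$$\limsup_h\big(\kappa_h|\gamma^h|-\varepsilon_{m,l}(h)\big)\le\lambda_l(\gamma)\le\nu(\gamma).\tag{10}$$

Let $O\subset D$ be a finite union of the neighborhoods given by Lemma 5.1(ii) for $\mathcal R_l$. Then $\lambda_{n,h}(O)\le\kappa_h|\gamma^h|+\varepsilon_{n,l}(h)$ for small $h$. Countably many such neighborhoods cover $\gamma\cap\mathcal R_l$ up to a countable set, and $\lambda_n$ has no atoms. Therefore
$$\liminf_h\big(\kappa_h|\gamma^h|+\varepsilon_{n,l}(h)\big)\ge\lambda_n(\gamma\cap\mathcal R_l).\tag{11}$$

Not being bad is a closed condition on $x$, and on $\mathcal R_{l,h}$ we have $|X|\le h\,1.01^N|S_l|$. So $\mathcal R_l$ is closed and contains every limit point of the sets $\mathcal R_{l,h}$ as $h\to0$. It follows that $\lambda_n(D\setminus\mathcal R_l)\le\liminf_h\varepsilon_{n,l}(h)$. By Lemma 4.1 and Fatou's lemma, $\lambda_n$ is carried by $\bigcup_l\mathcal R_l$. The right side of (11) thus increases to $\nu(\gamma)$ when $l\to\infty$ and then $n\to\infty$.

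On our event, $\kappa_h|\gamma^h|$ has bounded mean, by (3) and Lemma 4.1. So (11) and Fatou's lemma give $\nu(\gamma)<\infty$. The errors in (10) and (11) are small in probability for large $l$. Hence $\kappa_h|\gamma^h|\to\nu(\gamma)$ in probability. The limit is positive by Theorem 5.1(ii).

(ii) Again take $\phi=X$. By (2) and Lemma 4.1, we may replace $Z^h$ by $\mathcal W_h$. The proof of Lemma 4.2 applies to each of
$$\frac{1_{\mathcal W_h}}{h\sqrt{\tfrac12\log(1/h)}}\qquad\text{and}\qquad\frac{1\{|X|\le\epsilon\}}{2\epsilon},$$
with no barrier and with $\Theta_l$ bounded in $L^2$. In both cases the mean given $\mathcal F_k$ tends to $p_k(X_k)$. So both integrals over $K$ converge in $L^2$ to $\lim_k\int_Kp_k(X_k)\,dx$. □

**Proof of Theorem 6.1**

(i) A nonconstant rectifiable curve in $Z_c$ that is not contained in $c$ has a piece which is a nodal line of finite length in $\Lambda\setminus c$. Corollary 5.1 excludes this.

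(ii) For small $h$ we have $c\subset\hat c_h$. Let $0<\epsilon<\delta$, and suppose that one of the curves forming $\hat c_h$ leaves $c^\epsilon$. It then has a piece of diameter at least $\epsilon/2$ in the compact set
$$K=\{x:\operatorname{dist}(x,c)\ge\epsilon/2,\ \operatorname{dist}(x,\mathbb R^2\setminus\Lambda)\ge\delta\}.$$
For small $h$ this piece lies in $Z^h$, and its $h$-neighborhood has area at most $Ch\ell_h=o(h\Psi(h))$. By Theorem 5.1(ii), the probability of this tends to zero.

(iii) Take the square fixed in Section 6. By Lemma 2.1 and the Cameron–Martin theorem, with positive probability $\phi$ is negative on one side of it and positive on the opposite side. By (B3), a nodal line in the square then joins the other two sides. Theorem 5.1(i) and (B4) give a curve in its $h$-neighborhood with diameter at least $\delta$ and length $O(\Psi(h))$ in probability. So, with probability bounded away from zero, $\hat c_h$ contains a point at a fixed positive distance from $c$. □

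## Appendix B: Gaussian Measures, Brownian Motion and Continua

The theorems of Cameron–Martin, Feldman–Hájek and Fernique are in [2]. We also use the following facts.

- **(B1)** (Skorokhod and Yadrenko; see [14, Theorem A.1].) Let $f_0,f_1$ be the spectral densities of two centered stationary Gaussian fields on $\mathbb R^2$. Suppose that $f_0(k)\asymp|k|^{-4}$ at infinity and that $f_1/f_0-1$ is square integrable outside some disc. Then the two laws are equivalent on every bounded set.

- **(B2)** ([13].) For planar Brownian motion started at $z$ with $|z|>1$, the hitting time $\tau$ of the unit disc satisfies $\mathbb P(\tau>t)\sim2\log|z|/\log t$.

- **(B3)** (Standard plane topology; see [10] for continua.) If a continuum $\gamma$ is not contained in a closed disc $B$, each component of $\gamma\cap B$ meets $\partial B$. Hausdorff limits of continua are connected. A closed subset of a square that separates two opposite sides contains a continuum joining the other two.

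- **(B4)** Let $n_h$ be the size of a maximal $h$-separated subset of a compact set $F$. Comparing unions of discs gives $|F^{th}|\asymp_t h^2n_h$ for $t\ge1$. Suppose $F$ is a continuum of diameter at least $2h$. Then its one-dimensional Hausdorff measure is at least $hn_h/2$. Also, any two of its points are joined in $F^h$ by a polygon of length at most $2h(n_h+1)$, with its other vertices in the separated set.
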